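# The Limit Sets of Stochastic Approximation for Interacting Diffusions

Claude

*Autonomous unpublished manuscript*

## Abstract

Karimi, Hsieh and Krause linked discrete-time particle algorithms to their continuous-time models by placing the limit laws of the iterates in an internally chain transitive set. We show that these sets fill the whole global attractor, and we replace them by an exact description. Every dissipative Lipschitz diffusion, however degenerate, has a canonical family of disjoint invariant classes. A Robbins–Monro scheme almost surely selects one class, and its limit laws lie in a compact convex set determined by the selection probabilities. Conversely, every class and every such set is attained. This gives necessary and sufficient conditions for last-iterate convergence of all schemes, both in Wasserstein distance and almost surely. Our hypotheses are weaker than the earlier ones, and square-summability of the step-sizes is the exact threshold for the sharper conclusion.

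## 1 Introduction

Particle algorithms for training, sampling and games are usually studied through a stochastic differential equation (SDE). The algorithm differs from the SDE by discretization error, noise and bias. These errors vanish in the long run, but they act for an infinite time, so they can change the limit.

The main theorem of Karimi, Hsieh and Krause [12, Theorem 1] addresses this problem. It says that the laws of the iterates form a Wasserstein asymptotic pseudotrajectory of the SDE. Under dissipativity they approach a limit set of the SDE, which in [12, Appendix B.2] means an internally chain transitive (ICT) set in the sense of Benaïm and Hirsch [2]. This determines the limit when a single law attracts all bounded sets of initial laws. However, many systems have several invariant laws, because the noise acts on only some coordinates or vanishes in places. For them the ICT property gives little information.

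**§ Contributions.** We use the fact that the errors of a Robbins–Monro scheme are *square-summable*. This leads to an optimal stopping problem whose zero set governs the long-run behavior. Our results are as follows.

1. We strengthen [12, Theorem 1]. The iterates almost surely accumulate in a single *Aubry class* of the SDE, and their limit laws lie in a corresponding set $\mathcal K_m$ (Theorem 1). We allow unbounded diffusion, non-monotone step-sizes and larger bias. The constant in our tracking estimate does not depend on the number of particles.
2. We prove a converse, which characterizes the possible limit sets. When $\sum_k\gamma_k^2=\infty$, the limit set can instead be the entire global attractor (Theorem 2).
3. We deduce necessary and sufficient conditions for last-iterate convergence (Corollary 1), and apply them to two families of degenerate systems.

## 2 Illustration: Sampling from a Model in Training

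Consider one particle with a trained parameter $y$ and a sample $w$:

$$dy=(2\tanh y-y)\,dt,\qquad dw=(y-w)\,dt+\sqrt2\,dW .$$

The parameter has three equilibria $c\in\{-a,0,a\}$. Each gives an invariant law $\pi^c=\delta_c\otimes\mathcal N(c,1)$.

One can pass from $\pi^{-a}$ to $\pi^{a}$ through their mixtures, moving mass $1/q$ at a time. Each move has Wasserstein length $O(q^{-1/2})$. A pseudotrajectory can therefore oscillate forever between two stable states.

**§ Counting squared errors.** Each of these $q$ moves has squared length at least $4a^2/q$. The passage thus costs at least $4a^2$ in total, however finely it is divided. A scheme with square-summable errors cannot pay this infinitely often. In this example the Aubry classes are the three lines $\{y=c\}$, and Corollary 2 shows that the law of the iterates converges to one mixture of the $\pi^c$.

## 3 Limit Sets of Systems of Interacting Particles

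### 3.1 The algorithmic template

Let $\mathsf X=(\mathbb R^d)^N$, with $\|x\|^2=\frac1N\sum_i|x^i|^2$. For matrices, $\|\cdot\|^2$ is $1/N$ times the squared Frobenius norm. Write $\mu_x$ for the empirical measure of $x$, and set

$$\boldsymbol b(x)=(b(x^i,\mu_x))_i,\qquad \boldsymbol\sigma(x)=\operatorname{diag}(\sigma(x^i,\mu_x))_i .$$

Let $W$ be a Brownian motion for a filtration $(\mathscr F_t)$ satisfying the usual conditions. The step-sizes $\gamma_k\in(0,1]$ are deterministic, and $\tau_k=\sum_{j\le k}\gamma_j\to\infty$. As in [12], a *scheme* is a recursion

$$x_{k+1}=x_k+\gamma_{k+1}\{\boldsymbol b(x_k)+U_{k+1}+\varepsilon_{k+1}\}+\boldsymbol\sigma(x_k)(W_{\tau_{k+1}}-W_{\tau_k}).\tag{SAA}$$

Here $x_0\in L^2(\mathscr F_0)$. The noise $U_k$ and bias $\varepsilon_k$ belong to $L^2(\mathscr F_{\tau_k})$, and $\mathbb E[U_{k+1}\mid\mathscr F_{\tau_k}]=0$. With $P_k=U_k+\varepsilon_k$, the interpolation on $[\tau_k,\tau_{k+1})$ is

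$$X_t=x_k+(t-\tau_k)\big(\boldsymbol b(x_k)+\mathbb E[P_{k+1}\mid\mathscr F_t]\big)+\boldsymbol\sigma(x_k)(W_t-W_{\tau_k}).$$

### 3.2 Dynamical system theory

The continuous-time model is

$$d\Phi_t=\boldsymbol b(\Phi_t)\,dt+\boldsymbol\sigma(\Phi_t)\,dW_t.\tag{SDE}$$

Its semigroup $S_t$ acts on functions by $f\mapsto S_tf$ and on laws by $\mu\mapsto\mu S_t$. We write $S=S_1$. The space $\mathscr P_2=\mathscr P_2(\mathsf X)$ carries the distance $\mathcal W_2$ induced by $\|\cdot\|$.

Let $\Phi^{(t)}$ be the solution started at $X_t$ and driven by $W_{t+\cdot}-W_t$. Following [12, 13], $X$ is a *Wasserstein asymptotic pseudotrajectory* (WAPT) if, for every $T$,

$$\sup_{s\le T}\mathcal W_2(X_{t+s},\Phi^{(t)}_s)\to0\qquad(t\to\infty).$$

The *limit set* of a scheme is the set of $\mathcal W_2$-accumulation points of $\operatorname{law}(x_k)$.

A set $\mathcal L\subset\mathscr P_2$ is *invariant* if $\mathcal LS_t=\mathcal L$ for all $t\ge0$. A compact invariant set is *ICT* if any two of its points can be joined, inside it, by arbitrarily long orbit segments separated by arbitrarily small jumps. For $\mathcal D\subset\mathscr P_2$, let $\mathcal K(\mathcal D)$ be the union of the bounded invariant subsets of $\mathcal D$. The *global attractor* is $\mathcal K=\mathcal K(\mathscr P_2)$.

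**Definition 1** (Energy transitivity). The *energy* of a chain $\lambda_0,\dots,\lambda_M\in\mathscr P_2$, $M\ge1$, is $\sum_{n<M}\mathcal W_2^2(\lambda_nS,\lambda_{n+1})$. A nonempty compact invariant set $\mathcal L$ is *energy-transitive* if, for all $\mu,\nu\in\mathcal L$ and $\delta>0$, some chain from $\mu$ to $\nu$ has energy at most $\delta$ and stays within distance $\delta$ of $\mathcal L$.

We describe these sets through the configuration space. For $y\in\mathsf X$, put $\phi_y^0(x)=\|x-y\|^2$ and

$$\rho_n(x,y)=\inf_z\big\{\|x-z\|^2+S\phi_y^{n-1}(z)\big\},\qquad \phi_y^n=\min\{\phi_y^0,\rho_n(\cdot,y)\}.\tag{1}$$

In this recursion a controller may displace the system at integer times, paying the squared displacement. It must place the system at $y$ at a stopping time between $1$ and $n$. Both sequences in (1) decrease, and we denote their limits by $\rho$ and $\phi_y$.

**Definition 2** (Aubry classes). The *Aubry set* is $\mathcal A=\{x:\rho(x,x)=0\}$. Two points $x,y\in\mathcal A$ belong to the same *class* if $\rho(x,y)=\rho(y,x)=0$.

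Lemma B.1 shows that the classes partition $\mathcal A$ into closed sets that (SDE) cannot leave. They are the level sets in $\mathcal A$ of the continuous *label*

$$\ell(x)=\big(\sqrt{\rho(x,y_j)}\big)_{j\ge1},$$

where $(y_j)$ is a fixed dense sequence in $\mathsf X$. A *weighting* is a law $m=\ell_\#\mu$ with $\mu\in\mathscr P_2(\mathcal A)$. We define

$$\mathcal D_m=\{\mu\in\mathscr P_2(\mathcal A):\ell_\#\mu=m\},\qquad \mathcal K_m=\mathcal K(\mathcal D_m).$$

The sets $\mathcal K_m$ are pairwise disjoint. By Lemma A.2 they are nonempty, compact, convex and invariant.

### 3.3 Technical assumptions

**§ On the coefficients.** We need regularity and confinement, but no ellipticity.

**Assumption 1** (Lipschitz coefficients). *For all $x,y\in\mathbb R^d$ and $\mu,\nu\in\mathscr P_2(\mathbb R^d)$,*

$$|b(x,\mu)-b(y,\nu)|+\|\sigma(x,\mu)-\sigma(y,\nu)\|_F\le L\big(|x-y|+\mathcal W_2(\mu,\nu)\big).$$

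**Assumption 2** (Joint dissipativity). *There are $\alpha,\beta>0$ such that every empirical measure $\mu$ of $N$ points satisfies*

$$\int\big(2\langle x,b(x,\mu)\rangle+\|\sigma(x,\mu)\|_F^2\big)\,\mu(dx)\le2\alpha\Big(\beta-\int|x|^2\mu(dx)\Big).$$

**§ On the scheme.** One condition covers the steps, noise and bias.

**Assumption 3** (Vanishing errors). *There are numbers $\eta_k\ge0$ such that*

$$\gamma_k\mathbb E\|U_k\|^2+\mathbb E\|\varepsilon_k\|^2\le\eta_k\Big(1+\max_{j<k}\mathbb E\|x_j\|^2\Big),\qquad \lim_{t\to\infty}\sum_{\tau_k\in[t,t+1]}\gamma_k(\gamma_k+\eta_k)=0 .$$

The limit holds whenever $\gamma_k,\eta_k\to0$. We say that the scheme has **finite energy** if the $\eta_k$ can be chosen with

$$\sum_k\gamma_k(\gamma_k+\eta_k)<\infty.$$

The hypotheses of the convergence statement in [12] imply Assumptions 1–3 and finite energy, with $\eta_k=O(\gamma_k)$. We drop their bound on $\sigma$ and their step-size condition (11). That condition forces $1/\gamma_{k+1}\ge1/\gamma_k+1$, and hence $\gamma_k=O(1/k)$.

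### 3.4 Main results

Define the error of step $k+1$ by

$$e_{k+1}=\mathbb E\big[\gamma_{k+1}^3\|\boldsymbol b(x_k)\|^2+\gamma_{k+1}^2\|\boldsymbol\sigma(x_k)\|^2+\gamma_{k+1}^2\|U_{k+1}\|^2+\gamma_{k+1}\|\varepsilon_{k+1}\|^2\big].$$

Let $I(t,T)$ be the set of $k$ for which $[\tau_k,\tau_{k+1})$ meets $[t,t+T]$.

**Theorem 1.** *Consider a scheme* (SAA) *with limit set $\mathcal L$.*

*(i) Under Assumption 1, there is a constant $C$, depending only on $L$ and $T$, such that*

$$\mathbb E\sup_{s\le T}\|X_{t+s}-\Phi_s^{(t)}\|^2\le C\sum_{k\in I(t,T)}e_{k+1}.\tag{2}$$

*(ii) Under Assumptions 1–3, $X$ is a WAPT, the laws of the iterates are relatively compact in $\mathscr P_2$, and $\mathcal L$ is an ICT subset of $\mathcal K$.*

*(iii) Suppose also that the scheme has finite energy. Almost surely, the accumulation points of $(x_k)$ form a nonempty subset of a single class $A_\infty$. The set $\mathcal L$ is energy-transitive, and*

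$$\mathcal L\subset\mathcal K_m,\qquad\text{where } m \text{ is the law of the label of } A_\infty .$$

**Theorem 2.** *Let Assumptions 1 and 2 hold. Fix any initial law in $\mathscr P_2$ and any step-sizes with $\gamma_k\to0$. The following schemes exist on suitable probability spaces.*

*(i) If $\sum\gamma_k^2<\infty$, every class is almost surely the set of accumulation points of some finite-energy scheme.*

*(ii) If $\sum\gamma_k^2<\infty$, every energy-transitive set is the limit set of some finite-energy scheme. Moreover, every nonempty compact convex invariant subset of a set $\mathcal K_m$ is energy-transitive.*

*(iii) If $\sum\gamma_k^2=\infty$, some scheme with $\eta_k=O(\gamma_k)$ has limit set $\mathcal K$.*

*In (i) and (ii) one can take $U_k=0$ and $\varepsilon_{k+1}$ measurable with respect to $\mathscr F_{\tau_k}$. If the step-sizes may be chosen, one can also arrange $\mathbb E\|\varepsilon_k\|^2=O(\gamma_k)$.*

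*Proof sketch.* By (2), a finite-energy scheme behaves like a solution of (SDE) with square-summable jumps. Along such a path, each $\phi_y$ is a submartingale up to a summable error. This forces $\rho$ to vanish between any two accumulation points. For the converse, we steer between points of a class at small cost. The arrival time is random, and we correct it by a slow change of speed, which costs $O(1/T)$ over a horizon $T$. The complete proofs are in Appendix B. ∎

The limit sets of finite-energy schemes are therefore exactly the energy-transitive sets, and the maximal ones are exactly the sets $\mathcal K_m$. In contrast, Theorems 2(iii) and 1(ii) show that $\mathcal K$ itself is ICT. Part (i) of Theorem 1 also recovers the WAPT statement of [12] without dissipativity, since [12, Lemma B.1] gives $e_k=O(\gamma_k^2)$.

**Corollary 1** (Last-iterate convergence). *Let Assumptions 1 and 2 hold.*

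*(a) The laws of every finite-energy scheme converge in $\mathcal W_2$ if and only if each class $A$ has a law $\pi_A$ such that $\delta_xS_t\to\pi_A$ weakly, uniformly for $x$ in bounded subsets of $A$. The limit is then $\mathbb E[\pi_{A_\infty}]$.*

*(b) Every finite-energy scheme converges almost surely if and only if every class is a single point.*

**§ A note on the literature.** The last-iterate bounds for decreasing steps in [1, 15] give rates, under contraction or ergodicity hypotheses that make the invariant law unique. Bianchi, Hachem and Priser [5] allow several stationary laws and merely continuous coefficients, with $N\to\infty$. They prove convergence to the Birkhoff center after time averaging, and last-iterate convergence to a global attractor. Our description concerns the last iterate at fixed $N$, inside the attractor.

Several ideas come from elsewhere. Bernardes and Vermersch [3, Theorem 13] proved that a homeomorphism induces a chain mixing map on probability measures, which is the phenomenon of Section 2. The function $\rho$ is modeled on the Freidlin–Wentzell quasi-potential [8] and the barriers of Fathi and Pageault [7]. Barriers and Aubry sets on spaces of measures were developed by Gomes, Mitake and Tran [10] for degenerate diffusions, and by Ghoussoub and Bowles [9] for Kantorovich operators. Slow time changes are familiar from weak KAM theory [6], and our feedback construction follows asymptotic coupling [11]. What we add is the identification of the limit sets of (SAA).

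## 4 Applications

We give one use of each direction of the characterization. The proofs are in Appendix C.

### 4.1 Sampling along a training run

Let each particle be a pair $x^i=(y^i,w^i)$, and suppose that (SDE) has the form

$$dy=-\nabla V(y)\,dt,\qquad dw=g(y,w)\,dt+s\,dW,\qquad s>0.$$

For example, $V$ may be a training objective, while the $w^i$ are interacting samplers for the current model.

**Corollary 2.** *Let Assumptions 1 and 2 hold, and let $V\in C^2$ have finitely many critical points. For every finite-energy scheme, $y_k$ converges almost surely to a critical point $y_\infty$, and*

$$\operatorname{law}(x_k)\to\mathbb E[\delta_{y_\infty}\otimes\pi_{y_\infty}]\quad\text{in }\mathcal W_2.$$

*Here $\pi_y$ is the invariant law of $w$ with $y$ frozen.*

**§ Comparison to prior work.** Convergence of $y_k$ is a result of classical type [4]. The corollary adds convergence of the joint law, without convexity. The ICT property cannot give this, even in the example of Section 2.

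### 4.2 Noise that vanishes at the minimizer

A simple model of gradient noise that shrinks with the loss is

$$b(x,\mu)=-x,\qquad\sigma(x,\mu)=s\min\{1,\mathcal W_2(\mu,\delta_0)\}I_d .$$

**Corollary 3.** *If $ds^2<2$, every finite-energy scheme converges to $0$ almost surely. If $ds^2>2$, some finite-energy scheme almost surely fails to converge. Solutions of* (SDE) *converge to $0$ almost surely whenever $(d-2/N)s^2<2$.*

**§ Comparison to prior work.** The approach of [12] transfers convergence in law from the SDE to the algorithm. Corollary 3 shows that almost sure convergence need not transfer: it fails in this example when $2<ds^2<2+2s^2/N$.

## 5 Conclusion and Future Directions

We have characterized the limit sets of finite-energy schemes for dissipative Lipschitz particle systems, and obtained exact criteria for last-iterate convergence.

The converse chooses the bias, so a particular algorithm may have a smaller limit set. It remains to characterize the limit sets for the unbiased Euler scheme and for the narrower class in [12]. Extending the classification to superlinear drifts and to the joint limit $k,N\to\infty$ is also open.

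## A Properties of the Particle System

From now on, $b$ and $\sigma$ denote the aggregated coefficients, and $\Phi_t(x)$ is the solution started at $x$. We write $\|Z\|_2=(\mathbb E\|Z\|^2)^{1/2}$. The constant $C$ may change from line to line.

**Lemma A.1.** *Under Assumption 1, $b$ and $\sigma$ are $\Lambda$-Lipschitz with $\Lambda=2L$. Under Assumptions 1 and 2,*

$$\mathbb E\|\Phi_t(x)-\Phi_t(z)\|^2\le e^{Ct}\|x-z\|^2,\tag{A.1}$$

$$\mathbb E\|\Phi_t(x)\|^2\le e^{-2\alpha t}\|x\|^2+\beta,\tag{A.2}$$

$$\mathcal W_2^2(\mu S_s,\mu S_t)\le C|s-t|^2\int(1+\|x\|^2)\,d\mu,\qquad s,t\in[\tfrac12,2].\tag{A.3}$$

*Proof.* The Lipschitz bound follows from $\mathcal W_2(\mu_x,\mu_z)\le\|x-z\|$ and Minkowski's inequality. Itô's formula and Grönwall's lemma give (A.1) and (A.2).

For (A.3), start from $Y_0\sim\mu$ and solve $dY_u=t\,b(Y_u)\,du+\sqrt t\,\sigma(Y_u)\,dW_u$. Then $Y_1\sim\mu S_t$. Replacing $t$ by $s$ changes the coefficients by at most $C|s-t|(1+\|Y_u\|)$. Drive both equations by the same $W$ and apply Grönwall's lemma. ∎

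In particular, $(\mu,t)\mapsto\mu S_t$ is continuous. Bounded subsets of $\mathscr P_2$ need not be relatively compact. For a bounded set $B$ we therefore define

$$\chi(B)=\lim_{R\to\infty}\sup_{\mu\in B}\Big(\int_{\|x\|>R}\|x\|^2d\mu\Big)^{1/2}.$$

The set $B$ is relatively compact exactly when $\chi(B)=0$. Removing finitely many laws does not change $\chi$.

The same limit is obtained from $\big(\int(\|x\|-R)_+^2d\mu\big)^{1/2}$, because $(\|x\|-R)_+\ge(1-\delta)\|x\|$ when $\|x\|>R/\delta$. This expression is 1-Lipschitz in $\mu$. Hence two bounded sequences with $\mathcal W_2(\mu_n,\nu_n)\to0$ have the same $\chi$.

**Lemma A.2.** *For bounded $B$, we have $\chi(BS_t)\le e^{-\alpha t}\chi(B)$.*

*Let $\mathcal D$ be nonempty, closed and convex, with $\mathcal DS_t\subset\mathcal D$ for all $t$. If $(\mu_j)\subset\mathcal D$ is bounded and $t_j\to\infty$, then $(\mu_jS_{t_j})$ is relatively compact and its limit points lie in $\mathcal K(\mathcal D)$. The set $\mathcal K(\mathcal D)$ is nonempty, compact, convex and invariant.*

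*Proof.* By (A.2),

$$\int_{\|y\|>R}\|y\|^2d(\mu S_t)\le\sup_{\|x\|\le r}\int_{\|y\|>R}\|y\|^2d(\delta_xS_t)+\Big(e^{-2\alpha t}+\frac\beta{r^2}\Big)\int_{\|x\|>r}\|x\|^2d\mu .$$

The family $\{\delta_xS_t:\|x\|\le r\}$ is compact by (A.1). Letting $R\to\infty$ and then $r\to\infty$ proves the first claim.

The set $B=\{\mu_jS_s:j\ge1,\ s\ge0\}$ is bounded. For each $t$, all but finitely many $\mu_jS_{t_j}$ lie in $BS_t$, so this sequence has $\chi=0$. Given a limit point $\nu_0$, pass to a diagonal subsequence along which $\mu_jS_{t_j-n}\to\nu_n$ for every $n$. Then $\nu_{n+1}S=\nu_n$. Thus $\{\nu_nS_t:n\ge0,\ t\ge0\}$ is a bounded invariant subset of $\mathcal D$ containing $\nu_0$.

By (A.2), every law in a bounded invariant set has second moment at most $\beta$. Hence $\mathcal K(\mathcal D)$ is bounded and invariant. So is its convex hull, which therefore equals it. Finally, every sequence in $\mathcal K(\mathcal D)$ can be written as $\mu_jS_j$ with $\mu_j\in\mathcal K(\mathcal D)$, which gives compactness. ∎

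## B The Main Theorems

### B.1 The Aubry classes

Passing to the limit in (1) gives

$$\rho(x,y)=\inf_z\{\|x-z\|^2+S\phi_y(z)\},\qquad\phi_y=\min\{\|\cdot-y\|^2,\rho(\cdot,y)\}.\tag{B.1}$$

Call a continuous function $f$ of at most quadratic growth a *subsolution* if, for some $c>0$,

$$f(x)\le Sf(z)+c\|x-z\|^2\qquad\text{for all }x,z.\tag{B.2}$$

If $f$ is a subsolution, so is $\max\{f,a\}$ for any constant $a$. So is $S_tf$: apply (B.2) to $\Phi_t(x)$ and $\Phi_t(z)$, and use (A.1).

**Lemma B.1.**

*(a) The functions $\sqrt{\rho_n}$ and $\sqrt\rho$ are 1-Lipschitz in each variable. Both $\phi_y$ and $\rho(\cdot,y)$ are subsolutions.*

*(b) If $\rho(x,y)=0$, every subsolution satisfies $f(x)\le Sf(x)\le f(y)$.*

*(c) The set $\mathcal A$ is closed, and the classes are the level sets of $\ell$ in $\mathcal A$.*

*(d) Let $x\in\mathcal A$ and $t\ge0$. Every subsolution satisfies $S_tf(x)=f(x)$, and $\delta_xS_t$ is supported in the class of $x$.*

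*Proof.* (a) For $a\ge0$, the map $x\mapsto\sqrt{\|x-z\|^2+a}$ is 1-Lipschitz, and infima preserve this property. For the second variable, put $r=\|y-y'\|$ and suppose $\sqrt{\phi_y^n}\le\sqrt{\phi_{y'}^n}+r$. Minkowski's inequality gives

$$\sqrt{\|x-z\|^2+S\phi_y^n(z)}\le\sqrt{\|x-z\|^2+S\phi_{y'}^n(z)}+r .$$

The Lipschitz bound follows by induction. The subsolution claims follow from (B.1), since $\phi_y\le\rho(\cdot,y)$.

(b) The first inequality is (B.2) with $z=x$. For the second, fix $\delta>0$. By continuity and quadratic growth, there is $M\ge c$ such that

$$g:=\frac{f-f(y)-\delta}{M}\le\phi_y^0 .$$

The function $g$ satisfies (B.2) with constant $1$. Induction in (1) gives $g\le\phi_y^n$ for all $n$, so $g\le\phi_y$. If $\rho(x,y)=0$, then (B.1) and continuity give $S\phi_y(x)=0$. Thus $Sg(x)\le0$, that is, $Sf(x)\le f(y)+\delta$.

(c) Closedness follows from (a). By (b), all subsolutions agree at two points of the same class, so their labels agree. Conversely, if $x,x'\in\mathcal A$ have the same label, then $\rho(x,\cdot)=\rho(x',\cdot)$. Hence $\rho(x,x')=\rho(x',x')=0$, and likewise $\rho(x',x)=0$.

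(d) Put $F(t)=S_tf(x)$. Applying (b) to $S_tf$ with $y=x$ gives $F(t+1)=F(t)$. For $s,t\in[1,2]$, integrate (B.2) against an optimal coupling of $\delta_xS_s$ and $\delta_xS_t$. By (A.3),

$$F(s)\le F(t+1)+C|s-t|^2=F(t)+C|s-t|^2 .$$

Exchanging $s$ and $t$ shows that $F'=0$ on $[1,2]$. By periodicity, $F$ is constant.

Apply this conclusion to both $f$ and $\max\{f,f(x)\}$. It follows that $f=f(x)$ on the support of $\delta_xS_t$. Let $w$ belong to this support. Taking $f=\rho(\cdot,x)$ gives $\rho(w,x)=0$. Taking $f=\phi_w$ gives $\phi_w(x)=0$, so either $w=x$ or $\rho(x,w)=0$. In both cases $\rho(x,w)=0$. Finally, (b) gives $\rho(w,w)\le\rho(x,w)=0$. ∎

By (c) and (d), Lemma A.2 applies to every $\mathcal D_m$.

### B.2 Solutions with square-summable jumps

A *jump path* is an adapted càdlàg process $Z$, with $Z_0\in L^2$, that solves (SDE) on every interval $[n,n+1)$ and whose jumps $J_n=Z_n-Z_{n-}$ satisfy $\sum_{n\ge1}\mathbb E\|J_n\|^2<\infty$. By (A.2), its second moments are bounded.

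**Proposition B.2.** *Almost surely, the accumulation points of a jump path as $t\to\infty$ form a nonempty subset of one class, and $\ell(Z_n)$ converges to the label of that class. If there are finitely many accumulation points, the path converges.*

*Proof.* **Sampling at unit intervals.** Fix $r\in[0,1)$ and put $\zeta_n=Z_{n+r}$. Let $Y_{n+1}$ be the value at time $n+r+1$ of the solution started from $\zeta_n$ at time $n+r$. By (A.1), $\mathbb E\|\zeta_n-Y_n\|^2\le C\,\mathbb E\|J_n\|^2$. For $y\in\mathsf X$, define

$$M_n=\phi_y(Y_n)+\sum_{1\le j<n}\|\zeta_j-Y_j\|^2 .$$

By (B.1),

$$\begin{aligned}\mathbb E[M_{n+1}\mid\mathscr F_{n+r}]-M_n&=S\phi_y(\zeta_n)+\|\zeta_n-Y_n\|^2-\phi_y(Y_n)\\&\ge\rho(Y_n,y)-\phi_y(Y_n)\ge0 .\end{aligned}$$

Thus $M_n$ is an $L^1$-bounded submartingale. Almost surely, $\phi_y(Y_n)$ converges and $\sum_n(\rho(Y_n,y)-\phi_y(Y_n))<\infty$. Since $\zeta_n-Y_n\to0$, the following limit exists and satisfies

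$$\lim_n\sqrt{\rho(\zeta_n,y)}\le\liminf_n\|\zeta_n-y\|.\tag{B.3}$$

By Lemma B.1(a) and separability, (B.3) holds simultaneously for all $y$, almost surely.

If $x$ and $y$ are accumulation points of $(\zeta_n)$, then (B.3) gives $\rho(x,y)=0$. Accumulation points exist by Fatou's lemma. They therefore lie in one class $A_r$, and $\ell(\zeta_n)$ converges to its label.

**Independence of the offset.** The laws of $(Z_n,Z_{n+r})$ are tight. Consider a weak limit. Its first coordinate lies in $\mathcal A$, because $g(Z_n)\to0$ almost surely for every $g\in C_c(\mathsf X\setminus\mathcal A)$. Given that this coordinate equals $x$, the second has law $\delta_xS_r$, by (A.1). By Lemma B.1(d), the two coordinates have the same label. Hence $A_r=A_0$ almost surely, simultaneously for all rational $r$.

**Intermediate times.** Let $B$ be a closed ball with rational center and radius, and let $B'$ be the concentric closed ball of twice the radius. Choose $q\in\mathbb N$ such that a solution started anywhere in $B$ stays in $B'$ for time $1/q$ with probability at least $1/2$.

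Consider $Z$ on $[n,n+1]$, using its left limit at $n+1$. Let $E_n$ be the event that this path visits $B$. Let $E_n'$ be the event that it lies in $B'$ at one of the times $n+i/q$, $0\le i\le q$. The strong Markov property gives

$$\mathbb P(E_n'\mid\mathscr F_n)\ge\tfrac12\,\mathbb P(E_n\mid\mathscr F_n).$$

Lévy's conditional Borel–Cantelli lemma says that events $E_n\in\mathscr F_{n+1}$ occur infinitely often exactly when $\sum_n\mathbb P(E_n\mid\mathscr F_n)=\infty$, up to a null set. So if $E_n$ occurs infinitely often, $E_n'$ does too. Since $J_n\to0$, the ball $B'$ then meets some $A_{i/q}=A_0$ with $0\le i<q$. The balls are arbitrary and $A_0$ is closed, so all accumulation points lie in $A_0$.

For the last claim, let $x$ be an accumulation point. The jumps tend to zero. If $Z_t\not\to x$, the path therefore accumulates on every sufficiently small sphere around $x$. ∎

### B.3 Proof of Theorem 1

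**§ Tracking.** On $[\tau_k,\tau_{k+1})$, set $\bar X_u=x_k$ and

$$G_u=\sum_{j\le k}\gamma_jP_j+R_u,\qquad R_u=(u-\tau_k)\,\mathbb E[P_{k+1}\mid\mathscr F_u].$$

Then $X_u=x_0+\int_0^ub(\bar X_v)\,dv+\int_0^u\sigma(\bar X_v)\,dW_v+G_u$.

Write $e=\sum_{k\in I(t,T)}e_{k+1}$. Apply Doob's inequality to the sums of $\gamma_jU_j$, and to the martingale $\mathbb E[P_{k+1}\mid\mathscr F_u]$ within each step. Apply Cauchy–Schwarz to the sums of $\gamma_j\varepsilon_j$, using $\sum_{k\in I(t,T)}\gamma_{k+1}\le T+2$. This gives

$$\mathbb E\sup_{s\le T}\|G_{t+s}-G_t\|^2\le C(1+T)\,e.$$

The definition of $X$ also gives $\int_t^{t+T}\mathbb E\|X_u-\bar X_u\|^2du\le Ce$. Let $D(s)=\mathbb E\sup_{u\le s}\|X_{t+u}-\Phi_u^{(t)}\|^2$. The Lipschitz bounds and Doob's inequality yield

$$D(s)\le Ce+C\int_0^sD(u)\,du,$$

with $C$ depending only on $L$ and $T$. Grönwall's lemma proves (i).

**§ Stability.** Assumption 3 and linear growth of the coefficients give

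$$e_k\le C\gamma_k(\gamma_k+\eta_k)\Big(1+\max_{j<k}\mathbb E\|x_j\|^2\Big).\tag{B.4}$$

Let $H(t)=\sup_{u\le t}\|X_u\|_2$, which is finite. Applying (2) on $[t-1,t]$, together with (A.2), we obtain

$$\|X_t\|_2\le e^{-\alpha}H(t)+\sqrt\beta+o(1)(1+H(t)).$$

Hence there are $t_0$ and $\kappa<1$ such that $H(t)\le\max\{H(t_0),\kappa H(t)+C\}$. So $H$ is bounded, and (2) and (B.4) give the WAPT property.

**§ Compactness and invariance.** Put $\mu_t=\operatorname{law}(X_t)$. Since $\mathcal W_2(\mu_{n+1},\mu_nS)\to0$, Lemma A.2 gives

$$\chi(\{\mu_n\})=\chi(\{\mu_nS\})\le e^{-\alpha}\chi(\{\mu_n\}).$$

Thus $(\mu_n)$ is relatively compact. By the WAPT property, so is every sequence $(\mu_{t_j})$ with $t_j\to\infty$. Its limit points have the form $\lambda S_s$, where $\lambda$ is a limit point of $(\mu_n)$ and $s\in[0,1]$. Also $\|X_t-\bar X_t\|_2\to0$, so $\mathcal L$ is the limit set of the curve $(\mu_t)$. It is compact, and $\operatorname{dist}(\mu_t,\mathcal L)\to0$.

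The rest of (ii) is the argument of [2]. If $\mu_{t_j}\to\mu$, then $\mu_{t_j+s}\to\mu S_s$, and $S_s$ maps every limit point of $\mu_{t_j-s}$ to $\mu$. So $\mathcal L$ is invariant and lies in $\mathcal K$. To join $\mu,\nu\in\mathcal L$, take a late stretch of the curve running from near $\mu$ to near $\nu$. Cut it into pieces with lengths in $[T,2T]$, and replace the cut points by nearby points of $\mathcal L$. By (A.1) and the WAPT property, the resulting jumps are arbitrarily small.

**§ Selection of a class.** With finite energy, (B.4) gives $\sum e_k<\infty$. Define $Z_{n+s}=\Phi_s^{(n)}$ for $0\le s<1$. By (2), $Z$ is a jump path and $X_t-Z_t\to0$ almost surely. Proposition B.2 provides $A_\infty$, and Fatou's lemma shows that $(x_k)$ has accumulation points.

Since $Z_n=X_n$, the proposition also shows that every limit point of $(\mu_n)$ is supported in $\mathcal A$ and has label law $m$. By Lemma B.1(d), $\mathcal L\subset\mathcal D_m$. Invariance gives $\mathcal L\subset\mathcal K_m$.

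**§ Energy transitivity.** Given $\mu,\nu\in\mathcal L$, choose $t<t'$ with $t$ and $t'-t$ large, $\mu_t$ near $\mu$, and $\mu_{t'}$ near $\nu$. Put $M=\lceil t'-t\rceil$ and $h=(t'-t)/M$, so that $1-h\le1/M$. By (2) and (A.3), the chain $(\mu_{t+nh})_{n\le M}$ has energy at most

$$C\sum_{\tau_k\ge t}e_k+\frac CM .$$

It stays near $\mathcal L$. By (A.1), its energy remains small when its endpoints are replaced by $\mu$ and $\nu$. ∎

### B.4 Supporting lemmas for the converse

**Lemma B.3** (Realization). *Let $Z$ be a jump path, let $x_0\in L^2(\mathscr F_0)$, and suppose $\sum\gamma_k^2<\infty$. There is a finite-energy scheme started at $x_0$, with $U_k=0$ and $\mathscr F_{\tau_k}$-measurable bias $\varepsilon_{k+1}$, such that $x_k-Z_{\tau_k}\to0$ almost surely and in $L^2$. For suitable step-sizes, $\mathbb E\|\varepsilon_k\|^2=O(\gamma_k)$.*

*Proof.* Put $J_0=Z_0-x_0$ and $\tilde Z_t=Z_t-(n+1-t)J_n$ on $[n,n+1)$. Then

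$$\tilde Z_t=x_0+\int_0^t\big(b(Z_u)+J_{\lfloor u\rfloor}\big)\,du+\int_0^t\sigma(Z_u)\,dW_u,$$

and $\tilde Z_t-Z_t\to0$ almost surely and in $L^2$.

Write $z_k=\tilde Z_{\tau_k}$ and $\gamma=\gamma_{k+1}$. The sequence $(z_k)$ obeys (SAA) with noise $\tilde U$ and bias $\tilde\varepsilon$ given by

$$\gamma\tilde U=\int_{\tau_k}^{\tau_{k+1}}\big(\sigma(Z_u)-\sigma(z_k)\big)\,dW_u,\qquad\gamma\tilde\varepsilon=\int_{\tau_k}^{\tau_{k+1}}\big(b(Z_u)-b(z_k)+J_{\lfloor u\rfloor}\big)\,du .$$

On this interval, $\mathbb E\|Z_u-z_k\|^2\le C\gamma+2\mathbb E\|J_{\lfloor u\rfloor}\|^2$. Hence $r_k:=4\gamma^2\|\tilde U\|^2+2\gamma\|\tilde\varepsilon\|^2$ satisfies

$$\mathbb Er_k\le C\gamma^2+C\int_{\tau_k}^{\tau_{k+1}}\mathbb E\|J_{\lfloor u\rfloor}\|^2du,$$

which is summable.

Define the scheme by $\varepsilon_{k+1}=-KD_k$, where $D_k=x_k-z_k$ and $K=\Lambda+2\Lambda^2+2$. Then $D_{k+1}=B+Q-\gamma\tilde\varepsilon$, with

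$$B=(1-K\gamma)D_k+\gamma\big(b(x_k)-b(z_k)\big),\qquad Q=\big(\sigma(x_k)-\sigma(z_k)\big)(W_{\tau_{k+1}}-W_{\tau_k})-\gamma\tilde U .$$

The term $Q$ is conditionally centered. Once $K\gamma\le1$, we have $\|B\|^2\le(1-(K-\Lambda)\gamma)\|D_k\|^2$. Young's inequality and $(1+\gamma)(1-2\gamma)\le1-\gamma$ give

$$\mathbb E[\|D_{k+1}\|^2\mid\mathscr F_{\tau_k}]\le(1-\gamma)\|D_k\|^2+\mathbb E[r_k\mid\mathscr F_{\tau_k}].\tag{B.5}$$

Therefore $\sum\gamma_{k+1}\mathbb E\|D_k\|^2<\infty$, and the scheme has finite energy. By (B.5) and supermartingale convergence [16], $\mathbb E\|D_k\|^2$ converges and $\|D_k\|^2$ converges almost surely. Both limits are zero because $\sum\gamma_k=\infty$.

For the last claim, set

$$g_n=\sum_{j\ge0}e^{-|n-j|/2}\big(\mathbb E\|J_j\|^2+e^{-j}\big).$$

This sequence is summable, and $g_j\le e^{|n-j|/2}g_n$. Divide $[n,n+1]$ into $\lceil1/g_n\rceil$ equal steps. Their length is comparable to $g_n$, and $\sum\gamma_k^2\le\sum g_n$. For $\tau_k\in[n,n+1)$, iterating (B.5) gives $\mathbb E\|D_k\|^2\le C\sum_{j\le n}e^{-(n-j)}g_j\le Cg_n$. ∎

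**Lemma B.4** (Steering). *Let $x,y\in L^2(\mathscr F_0)$, let $R\ge1$ be an integer, and let $\delta>0$. Starting from $Z_{0-}=x$, one can add adapted jumps to* (SDE) *at integer times so that $Z_\theta=y$ at a stopping time $\theta\in\{1,\dots,R\}$, with*

$$\mathbb E\sum_{n=0}^{\theta}\|J_n\|^2\le\mathbb E\rho_R(x,y)+\delta .$$

*Proof.* Let $w=Z_{n-}$. If $n\ge1$ and $\phi_y^{R-n}(w)=\|w-y\|^2$, jump to $y$ and stop. This happens by time $R$. Otherwise, jump to the first point $z$ of a fixed dense sequence such that

$$\|w-z\|^2+S\phi_y^{R-n-1}(z)<\rho_{R-n}(w,y)+\delta/R .$$

By continuity, this rule is well defined and Borel in $(w,y)$. Backward induction bounds the expected remaining cost at time $n\ge1$ by $\phi_y^{R-n}(w)+(R-n)\delta/R$. The step at time $0$ gives the claim. ∎

**Lemma B.5** (Connecting laws). *For every weighting $m$ and every $\delta>0$, there is $M$ such that any $\mu,\nu\in\mathcal K_m$ are joined by a chain of length exactly $M$ and energy at most $\delta$.*

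*Proof.* Let $\Pi$ be the set of laws of pairs $(x,y)$ that lie almost surely in the same class and have both marginals in $\mathcal K_m$. This set is compact in $\mathscr P_2(\mathsf X^2)$. On it, the continuous functions $\pi\mapsto\int\rho_R\,d\pi$ decrease to zero. By Dini's theorem, we can fix $R$ such that they are at most $\delta/3$ on $\Pi$.

Take an integer $T\ge R$ and $\nu'\in\mathcal K_m$ with $\nu'S_T=\nu$. The laws $\mu S$ and $\nu'$ have the same label law. Conditioning on the label therefore gives a coupling $(x,y)$ in $\Pi$. Lemma B.4 steers $x$ to $y$ at a time $\theta\le R$, with expected cost at most $2\delta/3$.

It remains to correct the random arrival time. Set

$$h=\frac{T}{R+T-\theta}\in[\tfrac12,1],\qquad\text{so that}\quad1-h\le\frac RT .$$

In each of the next $R+T-\theta$ steps, draw $Z_{(n+1)-}\sim\delta_{Z_n}S$ and $Z_{n+1}\sim\delta_{Z_n}S_h$ using the coupling that proves (A.3). Given the history up to $\theta$, the final state $Z_{R+T}$ has law $\delta_yS_T$. Its unconditional law is therefore exactly $\nu$.

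By (A.2) and (A.3), these steps have total expected cost at most $C(R+T)R^2/T^2$. This is at most $\delta/3$ for large $T$, independently of $\mu$ and $\nu$. The required chain is $\lambda_0=\mu$ and $\lambda_{n+1}=\operatorname{law}(Z_n)$ for $0\le n\le R+T$. ∎

### B.5 Proof of Theorem 2

**§ Attaining a class.** Choose points $a_j\in A$ that list each element of a countable dense subset of $A$ infinitely often. Apply Lemma B.4 successively to steer from $a_j$ to $a_{j+1}$ at expected cost at most $2^{-j}$. Merging the last jump of each passage with the first jump of the next at most doubles the total cost. We obtain a jump path $Z$.

Let $\theta_j$ be the time at which $a_j$ is reached. Then $\theta_j\ge j-1$ and $Z_{\theta_j}-a_j\to0$ in $L^2$. The delay from $\theta_j$ to the next grid time is bounded by a deterministic sequence tending to zero. Along the indices with $a_j=a$, the values of $Z$ at those grid times thus converge to $a$ in probability, and almost surely along a subsequence.

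The scheme of Lemma B.3 therefore accumulates at every point of $A$. By Theorem 1(iii), it accumulates nowhere else.

**§ Attaining an energy-transitive set.** Concatenate chains from Definition 1 with $\delta=2^{-j}$. This produces a sequence $(\lambda_n)$ of finite energy that approaches $\mathcal L$ and visits each point of a countable dense subset of $\mathcal L$ infinitely often.

Use independent randomness at time $n$ to couple $Z_{n-}\sim\lambda_{n-1}S$ optimally with $Z_n\sim\lambda_n$. The result is a jump path with $\operatorname{law}(Z_{n+s})=\lambda_nS_s$ for $0\le s<1$. By invariance, continuity and $\gamma_k\to0$, the laws of $Z_{\tau_k}$ have limit set $\mathcal L$. Now apply Lemma B.3.

**§ Convex invariant sets.** Let $\mathcal L\subset\mathcal K_m$ be nonempty, compact, convex and invariant. Fix $\mu,\nu\in\mathcal L$ and $\delta\le1$, and take $M$ from Lemma B.5. For an integer $q$, choose $\nu'\in\mathcal L$ with $\nu'S_{qM}=\nu$.

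For $i=1,\dots,q$, form a chain that follows $\mu S_n$ until time $(i-1)M$. It then connects to $\nu'S_{iM}$ by Lemma B.5, and follows $\nu'S_n$ until time $qM$. Each chain has energy at most $\delta$. By convexity of $\mathcal W_2^2$, so does their average.

At any time, at most one of the $q$ chains lies outside $\mathcal L$. Its second moment is bounded independently of $q$, by (A.2). Since $\mathcal L$ is convex, the average stays within $C/\sqrt q$ of $\mathcal L$. Taking $q$ large proves energy transitivity.

**§ Step-sizes that are not square-summable.** Choose $k_1<k_2<\cdots$ with

$$\prod_{k_j<k\le k_{j+1}}(1-\gamma_k^2)\le1/j .$$

Let $(\nu_j)$ list each element of a countable dense subset of $\mathcal K$ infinitely often. Choose $\nu_j'\in\mathcal K$ with $\nu_j'S_{\tau_{k_{j+1}}}=\nu_j$.

At step $k+1$, with $\gamma=\gamma_{k+1}$, run the exact solution $\Phi$ from $x_k$ for time $\gamma$, and call its endpoint $x'$. If $k_j\le k<k_{j+1}$, then with probability $\gamma^2$, independently of everything else, replace $x'$ by a fresh sample from $\nu_j'S_{\tau_{k+1}}$. The result is $x_{k+1}$.

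Write $Q=x_{k+1}-x'$ and $\bar Q=\mathbb E[Q\mid\mathscr F_{\tau_k}]$. The recursion is (SAA) with

$$\gamma U_{k+1}=\int\big(\sigma(\Phi)-\sigma(x_k)\big)\,dW+Q-\bar Q,\qquad\gamma\varepsilon_{k+1}=\int\big(b(\Phi)-b(x_k)\big)\,du+\bar Q,$$

where the integrals run over the step. We have

$$\mathbb E\|Q\|^2\le C\gamma^2(1+\mathbb E\|x_k\|^2),\qquad\|\bar Q\|\le C\gamma^2(1+\|x_k\|).$$

During the step, $\mathbb E\|\Phi_u-x_k\|^2\le C\gamma(1+\mathbb E\|x_k\|^2)$. Thus Assumption 3 holds with $\eta_k=O(\gamma_k)$. By Theorem 1(ii), the laws are relatively compact and their limit set lies in $\mathcal K$.

Given that a replacement occurs in block $j$, the iterate $x_{k_{j+1}}$ has law $\nu_j$. Its unconditional law is therefore within $1/j$ of $\nu_j$ in total variation. Together with relative compactness, this shows that the limit set is all of $\mathcal K$. ∎

## C Proofs of the Corollaries

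### C.1 Last-iterate convergence

*Proof of Corollary 1.* (a) Write $\mathcal K_A=\mathcal K(\mathscr P_2(A))$. This is $\mathcal K_m$ for the weighting concentrated on $A$.

The stated condition is equivalent to $\mathcal K_A=\{\pi_A\}$. Indeed, if $\mathcal K_A$ is a singleton, Lemma A.2 gives the uniform convergence. Conversely, every $\mu\in\mathcal K_A$ equals $\mu_nS_n$ for a tight sequence $(\mu_n)\subset\mathcal K_A$, so uniform convergence forces $\mu=\pi_A$.

If some $\mathcal K_A$ has two points, Theorem 2(ii) gives a scheme whose laws do not converge. Suppose instead that all $\mathcal K_A$ are singletons. Let $\mu\in\mathcal K_m$, and write $\mu=\mu_nS_n$ with $\mu_n\in\mathcal K_m$. Disintegrate these laws with respect to the label.

By Lemma B.1(d), $\mu^A=\mu_n^AS_n$ for $m$-almost every $A$. By Fatou's lemma, for almost every $A$ the second moments of $\mu_n^A$ are bounded along a subsequence. Lemma A.2 gives $\mu^A\in\mathcal K_A$. Hence $\mathcal K_m=\{\int\pi_A\,m(dA)\}$, and Theorem 1 gives convergence.

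(b) Necessity follows from Theorem 2(i). Sufficiency follows from the last claim of Proposition B.2, applied to the jump path in the proof of Theorem 1(iii). ∎

### C.2 Applications

Let $\mathcal G$ be the generator of (SDE).

**Lemma C.1.** *If $V\in C^2$ has bounded Hessian and $\mathcal GV\le-c|\nabla V|^2$ for some $c>0$, then $\mathcal A\subset\{\nabla V=0\}$.*

*Proof.* Let $Z_t=\Phi_t(z)$, and solve on $[0,1]$

$$dH_t=\frac{\sigma(Z_t+(1-t)H_t)-\sigma(Z_t)}{1-t}\,dW_t,\qquad H_0=x-z.$$

The coefficient is $\Lambda$-Lipschitz in $H$ and vanishes at $H=0$. Hence $\mathbb E\|H_t\|^2\le C\|x-z\|^2$.

The process $Y_t=Z_t+(1-t)H_t$ starts at $x$ and ends at $Z_1$. It solves $dY=(b(Y)+u)\,dt+\sigma(Y)\,dW$, where $u=b(Z)-b(Y)-H$ satisfies $\|u\|\le(\Lambda+1)\|H\|$. Itô's formula gives

$$SV(z)\le V(x)+\mathbb E\int_0^1\big(\nabla V(Y)\cdot u-c|\nabla V(Y)|^2\big)\,dt\le V(x)+C\|x-z\|^2 .$$

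Thus $-V$ is a subsolution. For $x\in\mathcal A$, Lemma B.1(d) gives $S_tV(x)=V(x)$ for all $t$. Hence $\mathcal GV(x)=0$, and so $\nabla V(x)=0$. ∎

*Proof of Corollary 2.* The equation $\dot y=-\nabla V(y)$ is Lipschitz. Setting $w=0$ in Assumption 2 shows that it is dissipative, so the preceding results apply to it. By Lemma C.1, its Aubry set consists of critical points.

The $y$-component of any jump path is a jump path of this equation. By Proposition B.2, it converges almost surely to a critical point. The same therefore holds for every finite-energy scheme. By Theorem 2(i), each class of the full system lies in a fiber $\{y=y^*\}$ with $y^*$ critical.

On that fiber, $w$ has Lipschitz dissipative drift and nondegenerate additive noise. By Harris' theorem [14], such a diffusion has an invariant law $\pi_{y^*}$, and its law at time $t$ is within $C(1+\|w_0\|^2)e^{-ct}$ of $\pi_{y^*}$ in total variation. Corollary 1(a) completes the proof. ∎

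*Proof of Corollary 3.* Along a solution with nonzero initial value, $v=\|\Phi\|^2$ stays positive and satisfies

$$dv=\big({-2v}+d\,s^2\min\{1,v\}\big)\,dt+\frac{2s}{\sqrt N}\sqrt{v\min\{1,v\}}\,dB$$

for a scalar Brownian motion $B$. The drift of $\log v$ is at most $-2+\max\{0,(d-2/N)s^2\}$, and its diffusion coefficient is bounded. This proves the claim about (SDE).

If $ds^2<2$, Lemma C.1 with $V=\|x\|^2$ gives $\mathcal A=\{0\}$. Theorem 1(iii) and Corollary 1(b) give convergence to $0$.

If $ds^2>2$, choose $q\in(0,1)$ such that

$$a:=q(ds^2-2)-2q(1-q)s^2/N>0.$$

Start a path $Z$ away from zero, and write $v=\|Z\|^2$. At each integer time $n\ge1$, if $v<n^{-1/q}$, rescale $Z$ so that $v=n^{-1/q}$. Since $\|J_n\|^2\le n^{-1/q}$, this is a jump path.

Let $\theta$ be the first time $t\ge n_0$ at which $v_t\ge1$. Before $\theta$, the process $v^q$ has drift $av^q$ and only upward jumps. Therefore

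$$a\,\mathbb E\int_{n_0}^\theta v_t^q\,dt\le1 .$$

On $\{\theta=\infty\}$, $v$ is a geometric Brownian motion between jumps. Thus $v_t^q\ge\zeta_n/n$ on $[n,n+1)$ for $n\ge n_0$, where the $\zeta_n$ are positive and i.i.d. Since $\sum\zeta_n/n=\infty$ almost surely, we conclude that $\theta<\infty$ almost surely for every $n_0$. So $Z_t\not\to0$.

The origin is the only point that (SDE) leaves fixed. If all classes were points, Lemma B.1(d) and Proposition B.2 would give $Z_t\to0$. Hence some class has at least two points, and Theorem 2(i) gives a scheme that almost surely fails to converge. ∎
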